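\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\thalf}{{\textstyle\frac{1}{2}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cP}{{\cal P}}
\newcommand{\qp}{{\rm qp}_{\rm opt}}
\newcommand{\dom}{{\rm dom}(Q,D)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Difference-Convexity of the Value Function \\ of a Quadratic Program: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In a study motivated by two-stage stochastic programming, Nouiehed, Pang, and Razaviyayn proved that
the optimal value of a copositive quadratic program is a difference-of-convex (dc) function of the linear term
and the right-hand side. They assumed that the domain of finiteness is convex and that the value is quadratic
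on each of certain polyhedra. This paper gives a short proof from first principles. One of finitely many linear
maps of the data always produces an optimal solution. Clipping the coordinates one at a time makes all of these
candidates feasible, and the optimal value is the least of the resulting objective values. The argument needs
neither assumption and yields a dc function on the whole space. In particular, it answers the question, left open
by those authors, of whether the second assumption can be removed.
\end{abstract}

\section{Introduction}

The existence theory of quadratic programming and the calculus of difference-of-convex (dc) functions both date
from the 1950's. The paper \cite{FrankWolfe56} showed that a quadratic function bounded below on a nonempty
polyhedron attains its infimum; a direct proof is in \cite{BlumOettli72}. The paper \cite{Hartman59} established
the basic closure properties of dc functions. Later, the paper \cite{Klatte85} studied the Lipschitz behavior of
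the optimal value of a parametric, possibly nonconvex, quadratic program (QP). The two subjects meet in
\cite[Theorem~12]{NPR19}, which shows under certain assumptions that this value is dc jointly in the linear term
of the objective and the right-hand side of the constraints. That theorem prompted the study \cite{LCPS20} of
stochastic programs with bi-parameterized recourse.

\gap

The proof in \cite{NPR19} has two stages. The first (Lemma~8 and Proposition~9 there) shows that the value function
is continuous and piecewise quadratic and that its domain is a finite union of polyhedra. It draws on the
solvability criterion of \cite{Eaves71}, the error bound of \cite{Hoffman52}, results on stationary values from
\cite{GiannessiTomasin73,LuoTseng92}, and linear programming duality. The second stage (Proposition~11 there) glues
the pieces together by a telescoping estimate along line segments. It requires the pieces to be convex sets, and
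this forces an extra assumption on the value function. The mixing property \cite[Lemma~4.8]{VeselyZajicek89} can
replace the second stage on open convex subsets of the domain \cite[Corollary~10]{NPR19}, but continuity and the
piecewise structure must still be proved first. The paper \cite{CCHP20} refines the gluing argument for piecewise
linear-quadratic functions. It also remarks that piecewise quadratic functions on convex domains are dc, but the
result quoted in support is the same Proposition~11, with its convex pieces. We know of no earlier proof of the
theorem by a different route.

\gap

The present paper works with the solutions instead of the values. We take finitely many candidate solutions, each
linear in the data, and make each one feasible by a formula involving only linear functions, maxima, and minima.
The ingredients have precedents. Stationary points that depend linearly on the data appear in
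\cite[Proposition~9]{NPR19}, and \cite[Proposition~11]{NPR19} already writes a function as a minimum of dc majorants.
Choosing a point with as many active constraints as possible is a classical device; see e.g.\ \cite{Vavasis90}.
Our feasibility map is Fourier--Motzkin elimination followed by clipping; for a fixed right-hand side it is the
``constraint layer'' of \cite{Stoian24}. Our contribution is to let the right-hand side vary in this map and to
compose it with the linear candidates.

\subsection{Significance of the approach}

The objective value of a feasible point is automatically an upper bound on the optimal value. Our majorants
therefore require no estimate, and we never need to know where a given candidate is optimal, or even feasible.
This removes the continuity proof, the description of the domain, and the gluing argument. What remains is three
short lemmas, proved below from linear algebra and elementary facts about convex functions. They use no multipliers,
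duality, or error bound, and they do not assume the Frank--Wolfe theorem. The conclusion is also stronger: for every
symmetric matrix in the objective and every constraint matrix, the value function agrees on its domain with a dc
function defined on the whole space.

\subsection{Organization of the paper}

Section~\ref{sec:setting} fixes the notation and recalls the theorem to be proved. Section~\ref{sec:study}
constructs the candidates and the feasibility map, and Section~\ref{sec:dc} completes the proof.
Section~\ref{sec:explicit}, which is not needed for the theorem, derives an explicit dc decomposition.

\section{The Quadratic Value Function} \label{sec:setting}

Fix a symmetric matrix $Q \in \R^{m \times m}$ and a matrix $D \in \R^{k \times m}$. For $(q,b) \in \R^{m+k}$, let
\begin{equation} \label{eq:qp}
\begin{array}{lll}
\qp(q,b) \, \triangleq & \displaystyle{\operatorname*{infimum}_z} & \zeta(z;q) \, \triangleq \, q^Tz + \thalf \, z^TQz \\ [7pt]
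& \mbox{subject to} & z \, \in \, \cP_D(b) \, \triangleq \, \{ \, z \in \R^m \mid Dz \geq b \, \},
\end{array}
\end{equation}
and let $\dom$ be the set of pairs $(q,b)$ at which this value is finite. A function is dc on a convex set if it is
the difference of two real-valued convex functions on that set. Theorem~12 of \cite{NPR19} asserts that $\qp$ is dc
on $\dom$ under the following three assumptions:

\gap

\noindent $\bullet$ $Q$ is copositive on the recession cone, i.e., $v^TQv \geq 0$ whenever $Dv \geq 0$;

\noindent $\bullet$ $\dom$ is convex;

\noindent $\bullet$ $\qp$ is quadratic on each member of a certain finite family of polyhedra covering $\dom$.

\gap

\noindent It asserts in particular that $\qp$ is dc on $\dom$ when $Q$ is positive semidefinite. We make none of
these assumptions in what follows.

\section{A Study of Candidate Solutions} \label{sec:study}

\subsection{Linear candidates}

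For $\cI \subseteq \{ 1, \ldots, k \}$, let $D_{\cI}$ consist of the rows of $D$ indexed by $\cI$, and let $N_{\cI}$
be the orthogonal projector onto $\ker D_{\cI}$ (the identity if $\cI$ is empty). The stationary points of
$\zeta(\bullet;q)$ on the affine set $\{ z \mid D_{\cI}z = b_{\cI} \}$ are the solutions of
\begin{equation} \label{eq:stationary}
D_{\cI} \, z \, = \, b_{\cI}, \qquad N_{\cI} \, Q \, z \, = \, -N_{\cI} \, q.
\end{equation}
The coefficient matrix of this system does not depend on $(q,b)$. Applying its pseudoinverse to the right-hand side
defines a {\sl linear} map $z^{\cI} : \R^{m+k} \to \R^m$ such that $z^{\cI}(q,b)$ solves (\ref{eq:stationary})
whenever a solution exists.

\begin{lemma} \label{lm:candidates} \rm
For every $(q,b) \in \dom$, at least one of the vectors $z^{\cI}(q,b)$ is an optimal solution of (\ref{eq:qp}).
\end{lemma}

\noindent {\bf Proof.} Write $\zeta$ for $\zeta(\bullet;q)$ and $z^{\cI}$ for $z^{\cI}(q,b)$. There are finitely many
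candidates, so it suffices to find, for each feasible $z$, a feasible $z^{\cI}$ with $\zeta(z^{\cI}) \leq \zeta(z)$.
Among the feasible points with objective value at most $\zeta(z)$, choose $y$ with the largest number of active
constraints. Let $\cI$ index these constraints, and let $A \triangleq y + \ker D_{\cI}$. Then
\begin{equation} \label{eq:segment}
\mbox{every segment $[y,w] \subseteq A$ on which $\zeta \leq \zeta(y)$ lies in $\cP_D(b)$.}
\end{equation}
Otherwise, at the last feasible point of the segment, the constraints in $\cI$ and at least one more would be active,
contrary to the choice of $y$.

\gap

Suppose that $d^{\,T}Qd < 0$ for some $d \in \ker D_{\cI}$. Choose the sign of $d$ so that $\nabla \zeta(y)^Td \leq 0$.
Then $\zeta$ decreases to $-\infty$ along the ray $\{ y + \tau d \mid \tau \geq 0 \}$, which is feasible by
(\ref{eq:segment}). This contradicts $(q,b) \in \dom$. Hence $\zeta$ is convex on $A$, and (\ref{eq:segment}) shows that
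every $w \in A$ with $\zeta(w) \leq \zeta(y)$ is feasible. In particular, $\zeta$ is bounded below on $A$. It therefore
attains its minimum on $A$, because in suitable affine coordinates it is a sum of univariate polynomials of degree at
most two, one in each coordinate. So (\ref{eq:stationary}) is solvable, and its solution $z^{\cI}$ minimizes the convex
function $\zeta$ on $A$. Thus $\zeta(z^{\cI}) \leq \zeta(y) \leq \zeta(z)$, and the first inequality makes $z^{\cI}$
feasible. \hfill $\Box$

\subsection{Restoring feasibility}

A {\sl max-min expression} is a function obtained from linear functions by finitely many linear combinations,
pointwise maxima, and pointwise minima.

\begin{lemma} \label{lm:clip} \rm
For every $D \in \R^{k \times m}$, there is a map $r_D : \R^m \times \R^k \to \R^m$, whose components are max-min
expressions, such that
\begin{description}
\item[\rm (a)] $r_D(z,b) \in \cP_D(b)$ for all $z$ whenever $\cP_D(b) \neq \emptyset$;
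\item[\rm (b)] $r_D(z,b) = z$ whenever $z \in \cP_D(b)$.
\end{description}
\end{lemma}

\noindent {\bf Proof.} We use induction on $m$, the case $m = 0$ being trivial. Write $z = (y,t) \in \R^{m-1} \times \R$.
After solving for $t$ in each inequality that involves it, the system $Dz \geq b$ reads
\[
\ell_i(y,b) \, \leq \, t \quad (1 \leq i \leq I), \qquad t \, \leq \, u_j(y,b) \quad (1 \leq j \leq J), \qquad
0 \, \leq \, c_s(y,b) \quad (1 \leq s \leq S),
\]
where the functions $\ell_i$, $u_j$, $c_s$ are linear and any of the three lists may be empty. Such a $t$ exists if and
only if $\ell_i(y,b) \leq u_j(y,b)$ and $0 \leq c_s(y,b)$ for all $i,j,s$. Write these conditions as
$D^{\,\prime}y \geq Eb$, where the matrices $D^{\,\prime}$ and $E$ depend only on $D$. Define
$r_D(z,b) \triangleq (\bar{y},\bar{t}\,)$ by
\[
\bar{y} \, \triangleq \, r_{D^{\,\prime}}(y,Eb), \qquad
\bar{t} \, \triangleq \, \min\Big\{ \max\big\{ \, t, \, \ell_1(\bar{y},b), \ldots, \ell_I(\bar{y},b) \, \big\}, \,
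u_1(\bar{y},b), \ldots, u_J(\bar{y},b) \, \Big\}.
\]
All components are max-min expressions in $(z,b)$. If $\cP_D(b)$ is nonempty, then so is $\cP_{D^{\,\prime}}(Eb)$, and
$D^{\,\prime}\bar{y} \geq Eb$ by induction. Hence $c_s \geq 0$ and $\ell_i \leq u_j$ at $(\bar{y},b)$ for all $i,j,s$,
so that $\ell_i \leq \bar{t} \leq u_j$. This proves (a). If $z \in \cP_D(b)$, then $\bar{y} = y$ by induction, and then
$\bar{t} = t$. This proves (b). \hfill $\Box$

\section{Proof of Difference-Convexity} \label{sec:dc}

The only facts about dc functions that we need are the standard ones below; cf.\ \cite{Hartman59} and
\cite[Lemma~3]{NPR19}.

\begin{lemma} \label{lm:calculus} \rm
The class of differences of two nonnegative convex functions on $\R^n$ contains the linear functions and is closed
under linear combinations, products, and finite maxima and minima.
\end{lemma}

\noindent {\bf Proof.} A linear function $\ell$ equals $\max(\ell,0) - \max(-\ell,0)$, and closure under linear
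combinations is clear. Minima and squares are covered by the identities
\[
\begin{array}{rcl}
\min( \, g_1 - h_1, \, g_2 - h_2 \, ) & = & ( \, g_1 + g_2 \, ) - \max( \, g_2 + h_1, \, g_1 + h_2 \, ), \\ [5pt]
( \, g - h \, )^2 & = & 2 \, ( \, g^2 + h^2 \, ) - ( \, g + h \, )^2,
\end{array}
\]
since squaring preserves the convexity of a nonnegative function. Finally, $\max(f_1,f_2) = -\min(-f_1,-f_2)$ and
$4f_1f_2 = (f_1 + f_2)^2 - (f_1 - f_2)^2$. \hfill $\Box$

\gap

The three lemmas combine to give the main result.

\begin{theorem} \label{th:main} \rm
For every symmetric $Q \in \R^{m \times m}$ and every $D \in \R^{k \times m}$, the function
\begin{equation} \label{eq:main}
\Phi(q,b) \, \triangleq \, \min_{\cI \subseteq \{ 1, \ldots, k \}} \, \zeta\Big( \, r_D\big( z^{\cI}(q,b), \, b \big); \, q \, \Big)
\end{equation}
is dc on $\R^{m+k}$ and equals $\qp$ on $\dom$. Hence $\qp$ is dc on every convex subset of $\dom$, and on $\dom$ itself
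whenever this set is convex.
\end{theorem}

\noindent {\bf Proof.} Since $\zeta$ is a polynomial in $(z,q)$, the function $\Phi$ is built from linear functions by
the operations of Lemma~\ref{lm:calculus}; so it is dc. Let $(q,b) \in \dom$. By Lemma~\ref{lm:clip}(a), each term in
(\ref{eq:main}) is the objective value of a feasible point, and thus is at least $\qp(q,b)$. By Lemmas~\ref{lm:candidates}
and \ref{lm:clip}(b), one of these points is optimal. \hfill $\Box$

\gap

We add three remarks. First, Theorem~\ref{th:main} contains both assertions of \cite[Theorem~12]{NPR19}, because $\dom$ is
convex when $Q$ is positive semidefinite. We recall the reason for this well-known fact. In that case $\dom$ equals the
convex set
\[
\{ \, (q,b) \mid \mbox{there exist $z$ and $\eta \geq 0$ with $Dz \geq b$ and $q + Qz = D^T\eta$} \, \}.
\]
Indeed, a pair in $\dom$ lies in this set by the Karush--Kuhn--Tucker conditions at an optimal solution. Conversely,
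given such $z$ and $\eta$, every feasible $w$ satisfies
$\zeta(w;q) \geq \zeta(z;q) + \eta^TD(w - z) \geq \zeta(z;q) + \eta^T(b - Dz)$.

\gap

Second, the theorem answers the question raised after \cite[Theorem~12]{NPR19}: the third assumption in
Section~\ref{sec:setting} can be dropped. As noted there, that assumption is a real restriction. For a small example,
minimize $q_1z_1 + q_2z_2 + \thalf ( z_1^2 - z_2^2 )$ subject to $|z_1| \leq z_2 \leq 1$. The recession cone is $\{ 0 \}$,
so the first two assumptions hold. Write $z = \lambda (u,1)$ with $|u| \leq 1$ and $0 \leq \lambda \leq 1$. The objective
is concave in $\lambda$, so we may take $\lambda \in \{ 0,1 \}$. For $|q_1| \leq 1$ the optimal value is then
$\min\{ 0, \, q_2 - \thalf ( 1 + q_1^2 ) \}$. Its kink lies on a parabola, so the domain cannot be covered by finitely many
polyhedra on each of which the value is quadratic.

\gap

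Third, $\Phi$ remains dc after any affine substitution. Thus a quadratic recourse function
$x \mapsto \qp( f + Gx, \, \xi - Cx )$ is dc on every convex set on which it is finite, whether or not $\dom$ is convex.

\section{An Explicit Decomposition} \label{sec:explicit}

At the cost of one estimate, the recursively defined map $r_D$ can be replaced in (\ref{eq:main}) by a penalty term.
Write $p \triangleq (q,b)$, let $\| \bullet \|$ be the Euclidean norm, and let $[ \bullet ]_+$ be the componentwise
positive part.

\begin{proposition} \label{pr:explicit} \rm
There are constants $\rho, M \geq 0$, depending only on $(Q,D)$, such that the functions
\[
g_{\cI}(p) \, \triangleq \, \zeta( z^{\cI}(p);q ) + \rho \, \| p \| \, \big\| [ \, b - Dz^{\cI}(p) \, ]_+ \big\| + M \, \| p \|^2
\]
are convex on $\R^{m+k}$ and, for all $p \in \dom$,
\[
\qp(p) \, = \, \min_{\cI} \, g_{\cI}(p) - M \, \| p \|^2 \, = \, \underbrace{\sum_{\cI} \, g_{\cI}(p)}_{\mbox{convex}} \, - \,
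\underbrace{\Big[ \, M \, \| p \|^2 + \max_{\cI} \, \sum_{{\cal J} \neq \cI} \, g_{\cal J}(p) \, \Big]}_{\mbox{convex}}.
\]
\end{proposition}

\noindent {\bf Proof.} Max-min expressions are globally Lipschitz and vanish at the origin. Let $L$ be a Lipschitz
constant of $r_D$. For $p \in \dom$ and any $\cI$, put $z \triangleq z^{\cI}(p)$, $v \triangleq b - Dz$, and
$w \triangleq r_D(z,b)$. Since $z \in \cP_D(b - [v]_+)$, Lemma~\ref{lm:clip}(b) gives $z = r_D(z, b - [v]_+)$. Hence
$\| w - z \| \leq L \, \| [v]_+ \|$; this is the error bound of \cite{Hoffman52}. The components of $q + \thalf Q(w + z)$
are max-min expressions in $p$, so this vector has norm at most $K \| p \|$, with one constant $K$ for all $\cI$. With
$\rho \triangleq KL$, we obtain
\[
\qp(p) \, \leq \, \zeta(w;q) \, = \, \zeta(z;q) + \left[ \, q + \thalf Q(w + z) \, \right]^T(w - z)
\, \leq \, \zeta(z;q) + \rho \, \| p \| \, \| [v]_+ \|.
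\]
Equality holds throughout for the set $\cI$ given by Lemma~\ref{lm:candidates}. This proves the formula for every $M$.
Next, $v$ is linear in $p$, and for all $p \in \R^{m+k}$,
\[
2 \, \| p \| \, \| [v]_+ \| \, = \, \underbrace{\big( \, \| p \| + \| [v]_+ \| \, \big)^2 + \| [-v]_+ \|^2}_{\mbox{convex in $p$}}
\, - \, \| p \|^2 - \| v \|^2.
\]
Thus $g_{\cI}(p) - M \| p \|^2$ is a convex function plus a quadratic form, neither depending on $M$. So every $g_{\cI}$
is convex once $M$ is large enough. \hfill $\Box$

\gap

\noindent {\bf Remark.} Both (\ref{eq:main}) and Proposition~\ref{pr:explicit} involve $2^k$ terms. Like the
representation in \cite{NPR19}, they establish the dc property but are not claimed to be efficient to evaluate.
\hfill $\Box$

\end{document}
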